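# First-order transition and phase separation in multi-lane exclusive queueing processes with fast service

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exclusive queueing process (EQP), waiting customers advance as in a totally asymmetric exclusion process. We consider $K$ continuous-time EQPs with hopping rate 1, service rate $\beta>1/2$ and total arrival rate $K\alpha$. Customers either join a shortest lane or change lanes at the tails. At $\alpha=1/4$ we prove that the stationary probability of at least $n$ customers is of order $n^{1-3K/2}$. Just above $1/4$, the probability of never emptying is of order $(\alpha-1/4)^{1+3K/2}$. For $K\ge2$ the mean waiting time stays bounded as $\alpha$ increases to $1/4$, whereas for one lane it diverges. The same mechanism gives an exactly solvable, homogeneous one-dimensional model with nearest-neighbor dynamics and one conserved density. For $K\ge2$ and $\beta>1/2$ it phase separates above an explicit critical density.

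## I. Introduction

The totally asymmetric simple exclusion process (TASEP) is the standard model of one-dimensional transport with excluded volume. Its stationary state with open boundaries is known exactly [1,2]. In the maximal-current phase, a chain of $\ell$ sites carries more current than an infinite chain, by an amount of order $1/\ell$.

Classical queueing theory disregards the space that customers occupy. The exclusive queueing process (EQP) restores it: the waiting line is a TASEP, and each new customer is attached behind the last one [3,4]. The stationary state of one lane has a matrix product form [3,5]. Arita and Schadschneider found the time-dependent state for parallel update with deterministic hopping, and proposed the study of several lanes coupled by queue-changing rules [6]. Their later simulations of one lane showed anomalous behavior at the maximal current, including signs of a first-order transition under backward-sequential update [7].

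For ordinary queues, choosing or changing lanes pools the servers, but the mean waiting time still diverges at full load [8,9]. We show that with excluded volume such a coupling changes the order of the transition.

We work in continuous time. There are $K$ lanes, each with sites $1,2,\dots$ counted from its server. A customer at site $x+1$ hops to an empty site $x$ at rate 1, and a customer at site 1 leaves at rate $\beta$. The length $L_k$ of lane $k$ is the position of its last customer, or 0 if it is empty. Customers arrive at total rate $K\alpha$, and a customer joining lane $k$ is placed at site $L_k+1$. The lanes are coupled by one of two rules, with ties broken at random.

- **(S)** Each arriving customer joins a shortest lane and stays in it.
- **(Q)** Arriving customers choose lanes with arbitrary prescribed probabilities, which may depend on the current state. An integer $r\ge1$ is fixed. Whenever two lengths differ by more than $r$, the last customer of a longest lane moves at once to the end of a shortest lane. This is repeated until no such difference remains.

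The repetition in (Q) ends because every move brings a customer closer to a server. The state space consists of the states reachable from the empty one. We write $N$ for the number of customers, and set
$$L=\sum_kL_k,\qquad \varepsilon=\alpha-\tfrac14,\qquad b=\tfrac32K .$$

**Theorem 1.** *Let $K\ge1$ and $\beta>1/2$, and fix rule (S) or a rule (Q). There are $\varepsilon_0,c,C>0$ with the following properties.*

*(i) For $-\varepsilon_0\le\varepsilon\le0$ the process is positive recurrent. Its stationary state satisfies $P(N\ge n)\le P(L\ge n)\le Cn^{1-b}$ for all $n\ge1$.*

*(ii) For $\varepsilon=0$ also $P(N\ge n)\ge cn^{1-b}$ for all $n\ge1$.*

*(iii) For $0<\varepsilon\le\varepsilon_0$ the process is transient. The probability that it never empties again after the first arrival lies between $c\varepsilon^{1+b}$ and $C\varepsilon^{1+b}$.*

For $K\ge2$ we have $b\ge3$. Thus $\langle L\rangle$ and the mean waiting time, which equals $\langle N\rangle/(K\alpha)$ by Little's theorem, remain bounded up to and including the critical point. The order parameter $1/\langle L\rangle$ of [7] jumps there. For uncoupled lanes, the exact solution [3] gives instead $\langle L\rangle\asymp|\varepsilon|^{-1/2}$.

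We know of no explicit stationary state for either rule when $K\ge2$. The proof traps each lane between two open TASEPs of fixed lengths, whatever happens at its tail. We then use published results on the current variance [10] and the mixing time [11] of the open TASEP, followed by a Lyapunov argument in the manner of Lamperti [12].

An exponent $b>2$ also bears on phase separation in one dimension. Kafri et al. conjectured that domains of length $\ell$ which emit particles at rate $J_\infty(1+b/\ell)$, with $J_\infty>0$, condense at high density exactly when $b>2$ [13]. They asked for a model of this kind. The solvable model behind their criterion has $b=3/2$ and no such transition [13,14]. For the candidates found in [15], the transition is inferred from the conjecture. Other solved models separate at all densities [16], or condense at a single surviving defect [17]. By giving $K$ lanes a common length, we obtain a model in which both $b>2$ and the transition can be proved (Theorem 2).

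Section II controls the lane lengths, and Sec. III describes the evolution of the workload. Theorem 1 is proved in Secs. IV and V. Section VI treats phase separation, and Sec. VII contains concluding remarks. The Appendix gives the required results on the usual open TASEP.

## II. Lane lengths

Throughout, $\beta>1/2$ and $|\varepsilon|\le1/(8K)$. Constants may depend on $K$, $\beta$ and the rule, but not on $\alpha$ or the initial state. An event depending on a large parameter $n$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$.

Let $A(t)$ count the arrivals up to time $t$, and let $m$ and $M$ be the smallest and largest lane lengths. Under (Q), one transition may trigger several lane changes. We call the intermediate configurations *stages*. When we say that a length stays above or below a given value, the stages are included.

Consider one lane. Set $\eta(x)=1$ if site $x$ is occupied or lies beyond the last customer, and $\eta(x)=0$ otherwise. Let $D(t)$ count the services in this lane, and define the height
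$$h(t,x)=D(t)+\sum_{y=1}^x\eta_t(y),\qquad x\ge0 .$$
The lane is driven by Poisson clocks, of rate $\beta$ at $x=0$ and rate 1 at each $x\ge1$. A ring acts by
$$h(0)\leftarrow h(1),\qquad h(x)\leftarrow\min\{h(x-1)+1,\ h(x+1)\}.\tag{1}$$
There are two modifications. Clock 0 is ignored while the lane is empty. When the lane becomes shorter, the zeros of $\eta$ beyond its new length turn into ones, which only raises $h$. A customer joining the lane changes neither $\eta$ nor $h$.

The same clocks drive the *$\ell$-chain*, the open TASEP on sites $1,\dots,\ell$ with entry rate 1 and exit rate $\beta$. We call its configuration $\xi$ and its height $g$. It obeys (1) for $x<\ell$, and $g(\ell)\leftarrow g(\ell-1)+1$.

**Lemma 1.** *(i) While the lane is nonempty and its length stays at most $\ell$, $\min_{x\le\ell}(h-g)$ does not decrease, and the order $\eta\ge\xi$ on $[1,\ell]$ is preserved.*

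*(ii) While its length stays at least $\ell$, $\max_{x\le\ell}(h-g)$ does not increase, and the order $\eta\le\xi$ on $[1,\ell]$ is preserved.*

*Proof.* The updates preserve the order of heights, commute with adding a constant, and preserve the sitewise order of configurations. In case (i), $\eta$ evolves on $[1,\ell]$ as an $\ell$-chain in which extra particles are created. In case (ii), it evolves as an $\ell$-chain in which some entries are suppressed. ∎

The next lemma is proved in the Appendix.

**Lemma 2.** *The stationary current of the $\ell$-chain is*
$$J_\ell=\frac14+\frac3{8\ell}+O(\ell^{-2}).\tag{2}$$
*W.o.p. the stationary $\ell$-chain satisfies, for all $t\le\ell^2$ and $x\le\ell$,*
$$|g(t,x)-g(t,0)-x/2|\le\ell^{0.6},\qquad|g(t,0)-J_\ell t|\le\ell^{0.76}.\tag{3}$$
*W.o.p. all copies driven by the same clocks have the same configuration from time $\ell^{1.6}$ on.*

We now show that the lanes cannot drift apart.

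**Lemma 3.** *Suppose that $M(0)\le\ell$. Then w.o.p., for all $k$ and all $s\le t\le\ell^3$,*
$$L_k(t)-m(t)\le L_k(s)-m(s)+\ell^{1/3}.$$

*Proof.* Only rule (S) with $K\ge2$ needs an argument. Put $z=\ell^{1/4}$. Choose $x_0$ such that the open TASEP with $x_0$ sites and both boundary rates 1 has current below $\frac14+\frac1{32K}$.

Let $x>x_0$. While a lane has length at least $x$, the proof of Lemma 1(ii) compares its heights on $[x-x_0,x]$ with those of such a TASEP. Hence the number $F$ of hops from $x+1$ to $x$ exceeds the number of entries into that TASEP by at most $x_0$.

Poisson processes and counting processes of finite irreducible chains obey exponential tail bounds, and w.o.p. only polynomially many $x$ are relevant. Thus w.o.p., in every subinterval of $[0,\ell^3]$, of duration $\Delta$ say:

- at least $(\frac K4-\frac3{16})\Delta-z$ customers arrive;
- each length decreases at most $(2+2\beta)\Delta+z$ times;
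- $F\le(\frac14+\frac1{32K})\Delta+z$ for every $x>x_0$ and every lane whose length stays at least $x$.

Just after an arrival in lane $k$ we have $L_k-m\le1$. It therefore suffices to prove the inequality with $Cz$ in place of $\ell^{1/3}$, assuming that nobody joins lane $k$ during $(s,t]$.

Suppose that it fails. Then $m(s)>m(t)+Cz$, and $L_k>m(t)+Cz$ throughout $[s,t]$. Put $x=m(t)+x_0+1$, and let $t_1$ be the first time after $s$ at which $m=x$. We construct times $t_1>t_2>\dots>s$ and sets $I_j$ of $j$ lanes whose lengths at time $t_j$ are at most $x+c_jz$. The constants $c_j$ will not depend on $C$. The set $I_1$ consists of a shortest lane at time $t_1$.

Given $I_j$ with $j<K$, let $t_{j+1}$ be the last time in $(s,t_j)$ at which a customer joins a lane outside $I_j$. If there is none, let $t_{j+1}=s$. Put $\Delta=t_j-t_{j+1}$. Every arrival during $(t_{j+1},t_j]$ joins a lane of $I_j$ beyond site $x$. Counting the customers beyond $x$ in these lanes gives
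$$jc_jz\ge\Big(\frac K4-\frac3{16}\Big)\Delta-(K-1)\Big(\frac14+\frac1{32K}\Big)\Delta-Kz\ge\frac\Delta{32}-Kz .$$
Thus $\Delta=O(z)$, and at time $t_{j+1}$ the lanes of $I_j$ have length at most $x+c_{j+1}z-1$, for a suitable $c_{j+1}$. For large $C$ this excludes $t_{j+1}=s$. The lane joined at time $t_{j+1}$ was a shortest one, so we may add it to form $I_{j+1}$.

Finally $I_K$ contains lane $k$, which is impossible for large $C$. ∎

## III. Workload

The number of customers does not by itself measure congestion, since a long and sparse lane leaves its server idle. With $N_k$ the number of customers in lane $k$, we define
$$S_k(x)=\sum_{y=1}^x\eta_k(y)-\frac x2,\qquad W_k=N_k-\min_{x\ge0}S_k(x),\qquad W=\sum_kW_k .$$
We call $W$ the *workload*. Equivalently, $W_k$ is the maximum over $0\le x\le L_k$ of $x/2$ plus the number of customers beyond $x$. Hence
$$\max\{N,L/2\}\le W\le L.\tag{4}$$

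The function $\phi_k(t)=\min_x[h_k(t,x)-x/2]$ is nondecreasing, and
$$W(t)=N(0)+A(t)-\sum_k\phi_k(t).\tag{5}$$
In particular, $W$ increases only at arrivals, and by at most 1. Suppose that (3) holds, and that lane $k$ is nonempty with length at most $\ell$ during $[s,t]\subset[0,\ell^2]$. Lemma 1(i) then gives
$$\phi_k(t)-\phi_k(s)\ge J_\ell(t-s)-4\ell^{0.76}.\tag{6}$$

For a state of workload $n$, set
$$\theta=n^{1.8},\qquad\ell_\pm=\lfloor2n/K\pm n^{0.93}\rfloor .$$
The state is *balanced* if $M-m\le\sqrt n$. It is *flat* if it is balanced and, for every $k$,
$$S_k(x)\ge-n^{0.76}\ \text{ for all }x,\qquad S_k(x)\le n^{0.76}\ \text{ for }x\le\ell_- .$$
With $\varepsilon_+=\max\{\varepsilon,0\}$, we put
$$X=A(\theta)-K\alpha\theta+K\varepsilon_+\theta-\frac{3K^2\theta}{16n},\qquad C_1=2K+3 .$$

**Lemma 4.** *Start from a state of workload $n$, and let $\varepsilon\le n^{-0.9}$. The following hold w.o.p.*

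*(a) $W(t)\le C_1n$ for $t\le\theta$, and $M(\theta)-m(\theta)\le n^{0.4}$.*

*(b) If the initial state is balanced, then $W(\theta)\le n+X+Cn^{0.76}$.*

*(c) If it is flat and $\varepsilon\ge0$, then $W(\theta)=n+X+O(n^{0.76})$. Moreover, $N(t)=n+O(n^{0.91})$ for $t\le\theta$, and the state at time $\theta$ is flat.*

*Proof.* We assume the conclusion of Lemma 3 with $\ell=2n$, and those of Lemma 2 for the four chain lengths of order $n$ used below. We also assume $|A(t)-K\alpha t|\le n^{0.91}$ for $t\le\theta$, so that $X=O(n^{0.91})$. All of this holds w.o.p.

(a) Up to the first time that $W$ exceeds $C_1n$, we may use (6) with $\ell=2C_1n+2$ and $J_\ell\ge1/4$. For $t\le5n$ we have $W(t)\le n+A(5n)\le(C_1-1)n$.

Under (S), a lane which receives nobody and stays nonempty has $W_k(t)\le n-t/4+O(n^{0.76})$. By time $5n$, every lane has therefore received a customer or been empty, and so has been a shortest lane. Lemma 3 gives $M-m\le n^{0.4}$ from then on. Under (Q) this bound is automatic.

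After time $5n$, (4) shows that $W=O(n^{0.4})$ whenever some lane is empty. On an interval without empty lanes, (5) and (6) allow $W$ to grow by at most $O(n^{0.91})$. Thus $W$ does not exceed $C_1n$.

(b) Lemma 3 now gives $M-m\le2\sqrt n$ from time 0 on. The preceding argument yields $W(t)\le n+O(n^{0.91})$. Since $Km\le2W$, all lengths stay at most $\ell_+$.

If some lane is ever empty, the same argument gives $W(\theta)=O(n^{0.91})$, which suffices. Otherwise we apply (5) and (6) with $\ell=\ell_+$, noting that by (2)
$$J_{\ell_\pm}\theta=\frac\theta4+\frac{3K\theta}{16n}+O(n^{0.73}).\tag{7}$$

(c) Let $\ell_0=\ell_-+\lfloor n^{0.93}/5\rfloor$. We claim that all lengths stay at least $\ell_0$. Until this first fails, we can use (6) with $\ell_+$, and Lemma 1(ii) with $\ell_-$. By flatness and (7) they give
$$D_k(t),\ \phi_k(t)=J_{\ell_+}t+O(n^{0.76}),\qquad\min S_k\ge-Cn^{0.76},\qquad S_k(\ell_-)\le Cn^{0.76}.\tag{8}$$
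At time 0 these bounds hold by flatness alone. Flatness also gives $N(0)=n+O(n^{0.76})$, so (8) implies $N(t)=n+O(n^{0.91})$. Since $N_k\le\ell_-/2+Cn^{0.76}+(M-\ell_-)_+$, it follows that
$$M-\ell_-\ge\tfrac12n^{0.93}-O(n^{0.91}).\tag{9}$$

Outside the stages we have $M-m\le2\sqrt n$. By (9), no length is below $\ell_0$ initially or falls below $\ell_0$ through a hop. A lane change removes a customer from a longest lane. By (8) and (9), that lane has at least
$$\tfrac12(M-\ell_-)-2Cn^{0.76}\ge\tfrac14n^{0.93}-O(n^{0.91})$$
customers beyond $\ell_-$. Its new length therefore exceeds $\ell_0$, and the claim follows.

Equations (5), (7) and (8) now give the formula for $W(\theta)$.

By Lemma 1, each $\eta_k$ lies above an initially empty $\ell_+$-chain, and on $[1,\ell_0]$ below an initially full $\ell_0$-chain. By time $\theta$ these chains agree with their stationary copies. At that time $S_k\ge-\ell_+^{0.6}$ everywhere, and $S_k\le\ell_0^{0.6}$ on $[0,\ell_0]$. The new workload is $n+O(n^{0.91})$, so the new value of $\ell_-$ is less than $\ell_0$. Together with (a), this proves flatness. ∎

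## IV. Queue size

We observe the process at the times $t_0=0$ and $t_{i+1}=t_i+W(t_i)^{1.8}$. Let $\nu$ be the first index with $W(t_\nu)\le n_0$, where $n_0$ is a large constant. The set $\mathcal F=\{W\le n_0\}$ is finite by (4). The observed workload cannot remain forever in a bounded range above $n_0$, because every step may end in the empty state.

Fix $a>1$ and suppose that $\varepsilon_+n$ is bounded. Let $R=O(n^{0.76})$ be any random error. Since $X$ has variance $K\alpha\theta$, Taylor expansion gives
$$E(n+X+R)^a=n^a+\frac{aK}8\,\theta n^{a-2}\Big[4\alpha(a-1)-b+8\varepsilon_+n+O(n^{-0.04})\Big].\tag{10}$$
The expectation is restricted to the event used in the proof of Lemma 4. The complementary event contributes negligibly to every moment of $W(\theta)$, since $W(\theta)\le n+A(\theta)$.

### Upper bound

Let $\varepsilon\le0$. Put $\kappa=1$ on balanced states and $\kappa=\kappa_0$ on the others, and define
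$$V_1=\kappa W^2,\qquad V_2=\kappa\,(W^{b+1}+W^{b+0.98}).$$
Choose first $\kappa_0$ and then $n_0$ large. From any state with workload $n>n_0$ we then have
$$EV_1(\theta)\le V_1(0)-c\theta,\qquad EV_2(\theta)\le V_2(0).\tag{11}$$

To see this, note that by Lemma 4(a) the final state is w.o.p. balanced, unless $W(\theta)<n^{0.8}$. In the latter case the factor $\kappa_0$ is harmless. For an unbalanced initial state, (11) follows from $W(\theta)\le C_1n$ and the loss of the factor $\kappa_0$. For a balanced one, it follows from Lemma 4(b) and (10). For $V_1$ we use $b>1$. For $V_2$, the negative drift of the second power, of relative order $n^{-0.02}$, dominates the errors.

The first inequality in (11) gives $Et_\nu\le CV_1(0)$. The process is therefore positive recurrent.

Every sojourn outside $\mathcal F$ begins with an arrival, in a state with $W\le n_0+1$. Thus the stationary probability of $W>n$ is at most $K\alpha$ times the largest expected time spent with $W>n$ before $t_\nu$, starting from such a state. Let $\iota$ be the first index with $W(t_\iota)\ge n/C_1$.

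During a step before $\iota$, w.o.p. the workload does not exceed $n$. This follows from Lemma 4(a) if the step starts above $\sqrt n$, and from counting arrivals otherwise. Since $Et_\nu\le C$, these steps contribute negligibly. By (11), the expected time remaining after $t_\iota$ is at most
$$CE[V_1(t_\iota);\iota<\nu]\le Cn^{1-b}E[V_2(t_\iota);\iota<\nu]\le Cn^{1-b}.$$
With (4), this proves Theorem 1(i).

### Lower bound

Let $\varepsilon\ge0$, fix a constant $C_2$, and consider workloads $n$ with $\varepsilon n\le C_2$. Start from a flat state, and kill the observed process as soon as a conclusion of Lemma 4(c) fails. Put
$$U=W^{b+1}-W^{b+0.98},$$
with $U=0$ after killing. By (10), $U$ has nonnegative drift above $n_0$, provided that $n_0$ is large enough in terms of $C_2$.

A flat state with workload of fixed order above $2n_0$ is reached from the empty state with probability at least $c$. Indeed, a burst of arrivals produces packed lanes of nearly equal length. Services and hops can then create the alternating pattern without moving the last customers.

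From such a state, we stop when the process is killed, when $W\le n_0$, or when $W\ge n$. In the last case $W\le2n$. Optional stopping shows that, for large $n$ with $\varepsilon n\le C_2$, after the first arrival
$$P(\text{a flat state with }n\le W\le2n\text{ is reached before emptying})\ge cn^{-1-b}.\tag{12}$$

Now let $\varepsilon=0$, and start from a flat state with $4n\le W\le8n$. While $2n\le W\le16n$, the observed increments have conditional mean $O(n^{0.8})$ and variance $O(n^{1.8})$, up to negligible events. By Doob's inequality, with probability at least $1/2$ the workload stays in this range for $cn^{0.2}$ steps. These steps last a time of order $n^2$, during which $N\ge n$.

By (12), an excursion from the empty state therefore spends an expected time at least $cn^{1-b}$ with $N\ge n$. Its mean duration is finite, which proves Theorem 1(ii).

## V. Escape probability

Let $\varepsilon>0$ be small. For the upper bound we replace $V_2$ by $\kappa f(W)$, where
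$$f(w)=w^{b+1}+w^{b+0.98}-8\varepsilon w^{b+2}\qquad\text{for }w\le w_*=\frac1{32\varepsilon},$$
and $f$ is constant beyond $w_*$. This function is nondecreasing, and it is comparable to $w^{b+1}$ on $[1,w_*]$.

Let $n_0<n<w_*/C_1$. By (10), the drift from a balanced state of workload $n$ is at most $K\theta n^{b-1}/8$ times
$$-0.02\,(b+0.98)\,n^{-0.02}-8\varepsilon n\,[1-O(n^{-0.02})]+O(n^{-0.04}),$$
which is negative. Unbalanced states are treated as before.

The observed process thus reaches $w_*/C_1$ before $\mathcal F$ with probability at most $C\varepsilon^{1+b}$. This bounds the probability that a given sojourn outside $\mathcal F$ lasts forever. From every state of $\mathcal F$, the system empties before the next arrival with probability at least $c$. The expected number of sojourns before emptying is therefore bounded, and the upper bound in Theorem 1(iii) follows.

For the lower bound, by (12) it suffices to prove escape with probability at least $1/2$ from a flat state of workload $n$, where $\varepsilon n$ exceeds a large constant. Put
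$$x=\lceil100/\varepsilon\rceil,\qquad\lambda(t)=n/K+\varepsilon t .$$
We may assume $n\ge200Kx$, so that also $\lambda(t)^2\ge t$. We need three estimates valid for all times.

First, the exponential martingale of the Poisson process gives
$$|A(t)-K\alpha t|\le0.01K\lambda(t)\quad\text{for all }t,$$
with probability at least $3/4$ when $\varepsilon n$ is large enough.

Second, divide time into intervals of duration $x^2$. For the stationary $x$-chain, the largest deviations of the output from its mean in these intervals form a stationary sequence. By Lemma 2 its mean is $O(x^{0.76})$. The maximal ergodic inequality then gives $g(t,0)\le J_xt+x^{0.9}(1+t/x^2)$ for all $t$, with probability $1-o(1)$. By Lemma 1(ii), as long as all lengths stay at least $x$,
$$D_k(t)\le t/4+0.01\lambda(t),\qquad\text{and hence}\qquad N(t)\ge0.9K\lambda(t).\tag{13}$$

Third, w.o.p. Lemmas 2 and 3 hold simultaneously for all sizes $2^jn$ with $j\ge1$. Lemma 3 then gives $M-m=o(\lambda)$ uniformly in $t$. Suppose that the lengths have stayed at least $x$ up to time $t$. Let $\ell$ be the smallest of these sizes that bounds both $\sqrt t$ and all lengths so far. By (4)–(6), $\ell\le C(\lambda+\ell^{0.76})$, so that $\ell=O(\lambda)$. Equation (6) gives $\phi_k(t)\ge t/4-o(\lambda)$, and therefore
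$$N_k\ge L_k/2+\phi_k-D_k\ge L_k/2-0.02\lambda .$$

By (13), a longest lane has length at least $0.9\lambda$. It thus holds at least $0.4\lambda>x+1$ customers. Neither a hop nor a lane change can then produce a length below $x$. The system never empties, which completes the proof of Theorem 1.

## VI. Phase separation

For lanes of exactly equal length, the exponent $b$ can be read off from a stationary state. We use this to construct a homogeneous model.

Each site of a ring, or of $\mathbb Z$, holds either a *wall* $*$ or a *column* in $\{0,1\}^K$. We write $\mathbf 1$ and $\mathbf 0$ for the full and the empty column. Neighboring sites evolve as follows.

1. Between two columns, $10\to01$ at rate 1 in each lane separately.
2. In each lane separately, a 1 just left of a wall becomes 0 at rate $\beta$. A 0 just right of a wall becomes 1 at rate $\beta$.
3. $\mathbf 1\,*\ \rightleftarrows\ *\,\mathbf 0$ at rate 1 in each direction.

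The density $\rho$ of columns is conserved. One may regard the columns as particles with an internal state and the walls as vacancies. A *block* is the possibly empty sequence of columns between two consecutive walls.

Let $Y$ and $Z_\ell$ be the stationary weights and their sum for the open TASEP with both boundary rates $\beta$ (see the Appendix). For a block $u$, let $Y(u)$ be the product of the weights of its $K$ lanes. By (A3),
$$p(\ell)\propto(4^{-\ell}Z_\ell)^K\sim\text{const}\cdot\ell^{-b}$$
defines a probability distribution. For $K\ge2$ it has a finite mean $\lambda_c$, and we put $\rho_c=\lambda_c/(1+\lambda_c)$.

**Theorem 2.** *Let $K\ge2$ and $\beta>1/2$.*

*(i) On a ring with a fixed positive number of walls, the unique stationary state is proportional to $\prod_{\text{blocks}}Y(u)$. Let the ring grow with column density tending to $\rho\in(0,1)$. The fraction of the ring covered by the longest block tends in probability to $(\rho-\rho_c)_+/(1-\rho_c)$. The fraction covered by the second longest tends to 0.*

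*(ii) Consider a translation-invariant stationary state on $\mathbb Z$ with positive wall density. Seen from a typical wall, the blocks form a mixture of i.i.d. sequences with weights $z^{|u|}Y(u)$, where $0\le z\le4^{-K}$.*

*(iii) On $\mathbb Z$, for every translation-invariant initial distribution with $\rho>\rho_c$ and every $R$,*
$$\liminf_{t\to\infty}\frac1t\int_0^tP(\text{no wall in }[-R,R]\text{ at time }s)\,ds\ge\frac{\rho-\rho_c}{1-\rho_c}.$$

*Proof.* (i) Under moves 1 and 2, the lanes of all blocks are independent open TASEPs, so the product weight is stationary for these moves. By (A1), $Y(u\mathbf 1)=Y(\mathbf 0u)=\beta^{-K}Y(u)$. Move 3 therefore connects configurations of equal weight and satisfies detailed balance.

For fixed walls, all contents of the blocks communicate. Any wall can then be moved past an adjacent column, so the process is irreducible.

If there are $j$ walls, the block lengths read from a randomly chosen wall are $j$ independent samples from $p$, conditioned on their sum. We use the condensation theorem for distributions $p(\ell)\sim\text{const}\cdot\ell^{-b}$ with $b>2$ [18–20]. If the sum is $(\lambda+o(1))j$, then in probability the largest sample is $(\lambda-\lambda_c)_+j+o(j)$ and the second largest is $o(j)$. Taking $\lambda=\rho/(1-\rho)$ proves (i).

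(ii) We adapt Holley's entropy method [21]. Let $\mu_j(\mathbf u)$ be the probability, given a wall at the origin, that the next $j$ blocks are $\mathbf u=(u_1,\dots,u_j)$. This sequence of blocks is shift-invariant, and its mean block length is finite by Kac's formula.

Write the stationarity condition for the pattern $*u_1*\cdots*u_j*$ and use translation invariance. It shows that $\mu_j$ satisfies the balance equations of a chain with rates $w(\mathbf u,\mathbf v)$ of two kinds.

- *Inner* moves are moves 1 and 2 in the $j$ blocks, and move 3 at the $j-1$ walls between them.
- *Outer* moves add or remove $\mathbf 0$ at the left end, or $\mathbf 1$ at the right end. Their rates are conditional probabilities, and so are at most 1.

The mean total rate is finite, so the balance equations may be summed against bounded functions.

Let $\pi$ be the product distribution with weights $z_0^{|u|}Y(u)$, for a fixed $0<z_0<4^{-K}$. It is invariant under inner moves, and changes by a bounded factor under outer moves. Put $f=\mu_j/\pi$, and let $\hat f$ be $f$ truncated to the interval $[1/B,B]$. For any two states,
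$$f(\mathbf u)\log\frac{\hat f(\mathbf v)}{\hat f(\mathbf u)}\le\hat f(\mathbf u)\log\frac{\hat f(\mathbf v)}{\hat f(\mathbf u)}\le\hat f(\mathbf v)-\hat f(\mathbf u)-\Big(\sqrt{\hat f(\mathbf v)}-\sqrt{\hat f(\mathbf u)}\Big)^2 .$$
For an outer move we use instead
$$\mu_j(\mathbf u)\log\frac{\hat f(\mathbf v)}{\hat f(\mathbf u)}\le\pi(\mathbf u)f(\mathbf v)\le C\mu_j(\mathbf v).$$

Now sum the balance equations against $\log\hat f$. The terms $\hat f(\mathbf v)-\hat f(\mathbf u)$ cancel by the invariance of $\pi$, and each $\mathbf v$ is reached by at most four outer moves. Letting $B\to\infty$, we obtain
$$\mathcal E_j:=\sum_{\text{inner}}\pi(\mathbf u)\,w(\mathbf u,\mathbf v)\Big(\sqrt{f(\mathbf v)}-\sqrt{f(\mathbf u)}\Big)^2\le4C$$
for all $j$. Split $ij$ blocks into $i$ groups of $j$. Convexity of $(\sqrt s-\sqrt t)^2$ and shift invariance give $\mathcal E_{ij}\ge i\,\mathcal E_j$. Hence $\mathcal E_j=0$.

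Inner moves connect all states of equal total length, so $f$ depends only on that length. Given their lengths, the blocks therefore have weights $Y$. The lengths are exchangeable, and by de Finetti's theorem they are i.i.d. given a random distribution. We write this distribution as $q(\ell)Z_\ell^K$.

The expectation of $q(\ell_1)q(\ell_2)q(\ell_3)q(\ell_4)$ depends only on $\ell_1+\dots+\ell_4$. Expanding the square gives
$$E\big[q(\ell_1)q(\ell_2)-q(\ell_3)q(\ell_4)\big]^2=0\qquad\text{if }\ell_1+\ell_2=\ell_3+\ell_4 .$$
Thus almost surely $q(\ell)^2=q(0)q(2\ell)$, which forces $q(0)>0$, and $q(\ell+1)q(0)=q(\ell)q(1)$. It follows that $q(\ell)=q(0)z^\ell$. Summability requires $z\le4^{-K}$.

(iii) The case $\rho=1$ is trivial, so let $\rho<1$. Every limit point of the time-averaged distributions is stationary and translation-invariant, with wall density $1-\rho$. By (ii), its mean block length is at most $\lambda_c$. By Kac's formula, the probability that there is any wall at all is at most
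$$(1-\rho)(1+\lambda_c)=\frac{1-\rho}{1-\rho_c}.$$
This proves (iii). ∎

A stationary block of length $\ell$ loses a column through each end at rate
$$\Big(\frac{Z_{\ell-1}}{\beta Z_\ell}\Big)^K=(4\beta)^{-K}\Big[1+\frac b\ell+O(\ell^{-2})\Big].$$
This is the form considered in [13], with $b\ge3$.

For $K=2$ and $\beta=1$, $Z_\ell$ is the Catalan number $\mathrm C_{\ell+1}$. Gauss's hypergeometric sum gives
$$\sum_{n\ge1}\frac{\mathrm C_n^2}{16^n}=\frac{16}\pi-5,\qquad\sum_{n\ge1}\frac{n\,\mathrm C_n^2}{16^n}=4-\frac{12}\pi .$$
This model has five states per site, and its critical density is
$$\rho_c=\frac{9\pi-28}{4\pi-12}\approx0.484 .$$

## VII. Concluding remarks

For $\beta>1/2$, each lane of an exclusive queue carries the excess current $3/(8\ell)$. When the lengths are tied together, the exponent $3/2$ of one lane becomes $3K/2$. Two lanes already bring it above 2. In the open system this makes the waiting time finite at the critical load. In the closed model it makes the critical density smaller than 1.

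Theorem 1 concerns continuous time, a neighborhood of $\alpha=1/4$, and lane changes at the tails. We have not treated discrete-time updates or $\beta\le1/2$. Lane changes in the bulk would invalidate Lemma 1 and need another method.

In the model of Sec. VI, the occupation numbers of the lanes are not conserved at the walls. Theorem 2 therefore does not decide the criterion of [13] for the models of [15], in which all species are conserved.

## Appendix: Results on the usual open TASEP

Consider the TASEP on $\ell$ sites with entry rate $a$ and exit rate $\beta$. We write configurations with the entrance on the left. Its stationary weights are determined by [1]
$$Y(u10v)=Y(u1v)+Y(u0v),\qquad Y(0u)=\frac{Y(u)}a,\qquad Y(u1)=\frac{Y(u)}\beta,\qquad Y(\emptyset)=1.\tag{A1}$$
Let $Z_\ell$ be their sum. The stationary current is $Z_{\ell-1}/Z_\ell$, and [1,2]
$$\sum_{\ell\ge0}Z_\ell z^\ell=\frac{4a\beta}{(2a-1+\sqrt{1-4z})(2\beta-1+\sqrt{1-4z})}.\tag{A2}$$
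For $a,\beta>1/2$ this function is analytic outside $[1/4,\infty)$. Expansion at $z=1/4$ gives [22]
$$Z_\ell=c\,4^\ell\ell^{-3/2}\,[1+c'/\ell+O(\ell^{-2})],\qquad c>0.\tag{A3}$$
This implies (2).

We use two further published results. For $a=\beta=1$, the variance of the output per unit time tends to [10]
$$\Delta_\ell=\frac{3\,(4\ell+1)!\,[\ell!\,(\ell+2)!]^2}{2\,[(2\ell+1)!]^3\,(2\ell+3)!}=O(\ell^{-1/2}).\tag{A4}$$
For $a,\beta\ge1/2$, the total-variation mixing time is $O(\ell^{3/2}\log\ell)$ [11].

*Proof of Lemma 2.* Here $a=1$. We call a configuration *regular* if it satisfies the first bound in (3).

The weights (A1) are polynomials in $1/a$ and $1/\beta$ with nonnegative coefficients, and they equal $2^\ell$ at $a=\beta=1/2$. By (A3), every stationary probability is thus at most $C\ell^{3/2}2^{-\ell}$. Hoeffding's inequality shows that a stationary configuration is regular w.o.p. The stationary rate of entering the irregular set equals the rate of leaving it, which is at most $C\ell$ times its probability. Regularity therefore holds w.o.p. at all times $t\le\ell^2$.

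Write $D(t)=g(t,0)$, and first let $\beta=1$. The limit $\psi(\xi)=\lim_{t\to\infty}[E_\xi D(t)-J_\ell t]$ exists, and
$$D(t)-J_\ell t+\psi(\xi_t)-\psi(\xi_0)$$
is a martingale. In the stationary state its variance is linear in $t$, and so equals $\Delta_\ell t$. Under common clocks, the largest difference between two height functions cannot increase. Hence $\psi$ varies by at most $2\ell^{0.6}$ over regular configurations. By Doob's inequality and (A4),
$$\sup_{t\le\ell^2}|D(t)-J_\ell t|\le C\ell^{3/4}\tag{A5}$$
with probability at least $3/4$.

For general $\beta>1/2$, run stationary chains with exit rates $\beta$ and 1. Let them share all clocks, except that the faster exit has additional rings. The minimum over $x$ of the faster height minus the slower height is nondecreasing in time. Its mean is at least $-C\ell^{0.6}$ at time 0. By (2), applied to both chains, its mean at time $\ell^2$ is at most $C$. By Markov's inequality and regularity, the two outputs differ by at most $\ell^{3/4}$ up to time $\ell^2$, with probability tending to 1. Thus (A5) holds for general $\beta$, with a larger $C$ and probability at least $2/3$.

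By comparison with a stationary copy, (A5) also holds from every regular initial configuration, with a larger $C$ and probability at least $1/2$. Apply the strong Markov property each time $D(t)-J_\ell t$ has moved by a further $2C\ell^{3/4}$. The probability of $j$ such moves before time $\ell^2$, with all configurations regular, is at most $2^{-j}$. Taking $j$ of order $\ell^{0.01}$ proves the second bound in (3).

Finally, every copy lies between the initially empty and the initially full one. The probability that these two differ is at most the sum over sites of the differences of their occupation probabilities. This sum is at most $\ell$ times their total-variation distance, which by [11] is negligible at time $\ell^{1.6}$. ∎
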